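# Eventual Discounting: A Short Proof of the LTL Satisfaction Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Eventual discounting turns a linear temporal logic (LTL) task into a reinforcement learning objective by discounting only at the accepting states of an automaton. Voloshin, Verma and Yue (2023) proved that a policy maximizing this objective comes within $2\log(1/\gamma)\sup_\pi O_\pi$ of the best satisfaction probability, where $O_\pi$ is the mean number of accepting visits on a failing run. We prove their theorem with one chain of three inequalities and no lemmas, for arbitrary state spaces, action spaces and policy classes. The same chain removes the supremum and lowers the coefficient to $1-\gamma$, which is optimal for every $\gamma$.

## 1. Introduction

In reinforcement learning (RL), an agent maximizes an expected sum of rewards. An LTL task asks instead for a high probability of an infinite-horizon event: an automaton monitoring the agent must visit its accepting states infinitely often. Eventual discounting connects the two goals by paying $1,\gamma,\gamma^2,\ldots$ at successive accepting visits.

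The main theorem of Voloshin et al. (2023, Theorem 4.2) justifies this reward. It states that for every $\gamma\in(0,1)$, a reward-maximizing policy $\pi^*_\gamma$ in a class $\Pi$ satisfies

$$
\sup_{\pi\in\Pi}\mathbb P[\pi\models\varphi]-\mathbb P[\pi^*_\gamma\models\varphi]\;\le\;2\log\Big(\frac1\gamma\Big)\sup_{\pi\in\Pi}O_\pi. \tag{1}
$$

Their proof expresses the value through a conditional moment generating function and bounds that function by its tangent at zero. It then applies the resulting lemma to two policies, using the triangle inequality along a maximizing sequence.

**Our contributions.** We derive (1) directly from two facts: all satisfying trajectories earn the same return, and every reward lies in $[0,1]$. The argument gives a stronger bound (Theorem 4.1), which a four-state example attains. The one-sided comparison of policies that we use is due to Hahn et al. (2019) in the setting of finite MDPs. Our simplification is to apply it to the returns themselves, which removes their auxiliary MDPs and Markov chain analysis. Section 5 compares the proofs.

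## 2. Preliminaries

We use the setting of Voloshin et al. (2023). Fix a finite set $\mathrm{AP}$ of atomic propositions and let $\Sigma=2^{\mathrm{AP}}$.

### 2.1 Running Example

There are four states: *start*, *goal*, *decoy* and *sink*. Only the goal and the decoy are yellow. The goal and the sink are absorbing. At the start, the agent has two actions:

- Action $A$ leads to the goal with probability $p$ and to the sink otherwise.
- Action $B$ leads to the decoy, and one step later to the sink.

The task is $\varphi=GFy$, which asks the agent to see yellow infinitely often.

### 2.2 MDPs with Labelled State Spaces

A labelled Markov decision process (MDP) $\mathcal M$ consists of measurable state and action spaces, a transition kernel, an initial distribution, and a measurable map assigning each state a label in $\Sigma$. The spaces need not be finite or countable.

### 2.3 LTL Satisfaction

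The formula $\varphi$ is represented by a limit-deterministic Büchi automaton $\mathcal B$ (Sickert et al., 2016). It has a finite state set $\mathcal S^{\mathcal B}$, an initial state, and an accepting set $\mathcal S^{\mathcal B^*}\subseteq\mathcal S^{\mathcal B}$. It moves either by reading a label or by taking a jump transition, which reads nothing. A path is accepted when it visits $\mathcal S^{\mathcal B^*}$ infinitely often.

**Example.** For $GFy$, take states $\{0,1\}$, with $0$ initial and $1$ accepting. The automaton moves to $1$ on a yellow label and to $0$ on any other label.

## 3. Problem Formulation

Run $\mathcal M$ and $\mathcal B$ together. At each step a policy chooses either an MDP action, after which $\mathcal B$ reads the new state's label, or an available jump, which moves only $\mathcal B$. A policy $\pi$ thus induces a distribution on trajectories $\tau=(s_0,b_0,a_0,s_1,b_1,a_1,\ldots)$. We write $\mathbb E_\pi$ for expectation under this distribution.

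Let $O(\tau)=\{i:b_i\in\mathcal S^{\mathcal B^*}\}$ be the set of times of accepting visits.

**Definition 3.1 (Satisfaction).** We write $\tau\models\varphi$ when $|O(\tau)|=\infty$, and set

$$
\mathbb P[\pi\models\varphi]=\mathbb E_\pi\big[\mathbf 1_{\{\tau\models\varphi\}}\big],\qquad \mathbb P[\pi\not\models\varphi]=1-\mathbb P[\pi\models\varphi].
$$

**Definition 3.2 (Visits on failing runs).** Let

$$
O_\pi=\mathbb E_\pi\big[\,|O(\tau)|\;\big|\;\tau\not\models\varphi\,\big]\in[0,\infty],
$$

with $O_\pi=0$ if $\pi$ fails with probability zero.

The goal is to maximize $\mathbb P[\pi\models\varphi]$ over a given nonempty policy class $\Pi$.

## 4. Eventual Discounting

Fix $\gamma\in(0,1)$. The return of a trajectory and the value of a policy are

$$
R(\tau)=\sum_{i=0}^\infty\Gamma_i\,\mathbf 1_{\{b_i\in\mathcal S^{\mathcal B^*}\}},\qquad V^\gamma_\pi=\mathbb E_\pi[R(\tau)],
$$

where $\Gamma_i=\gamma^{|\{t<i\,:\,b_t\in\mathcal S^{\mathcal B^*}\}|}$. As in (1), $\pi^*_\gamma$ denotes any maximizer of $V^\gamma_\pi$ over $\Pi$.

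### 4.1 Analysis of $\pi^*_\gamma$

**Theorem 4.1.** *For every $\gamma\in(0,1)$,*

$$
\sup_{\pi\in\Pi}\mathbb P[\pi\models\varphi]-\mathbb P[\pi^*_\gamma\models\varphi]\;\le\;(1-\gamma)\,\mathbb P[\pi^*_\gamma\not\models\varphi]\,O_{\pi^*_\gamma}. \tag{2}
$$

*In particular, (1) holds, even without the factor $2$.*

*Proof.* The return is $R(\tau)=1+\gamma+\gamma^2+\cdots$, with one term for each accepting visit. So $R(\tau)=\frac1{1-\gamma}$ if $\tau\models\varphi$, and $0\le R(\tau)\le|O(\tau)|$ otherwise. Hence, for every $\pi\in\Pi$,

$$
\frac{\mathbb P[\pi\models\varphi]}{1-\gamma}
\;\overset{(a)}{\le}\;V^\gamma_\pi
\;\overset{(b)}{\le}\;V^\gamma_{\pi^*_\gamma}
\;\overset{(c)}{\le}\;\frac{\mathbb P[\pi^*_\gamma\models\varphi]}{1-\gamma}+\mathbb P[\pi^*_\gamma\not\models\varphi]\,O_{\pi^*_\gamma},
$$

where $(a)$ bounds the return of each failing run below by $0$, $(b)$ is the optimality of $\pi^*_\gamma$, and $(c)$ bounds the return of each failing run above by $|O(\tau)|$. Multiplying by $1-\gamma$ and taking the supremum over $\pi$ gives (2). Since $1-\gamma\le\log(1/\gamma)$, the right side of (2) is at most $\log(1/\gamma)\sup_{\pi\in\Pi}O_\pi$. $\qquad\blacksquare$

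The next statement applies even when no maximizer exists.

**Corollary 4.2.** *If $\hat\pi\in\Pi$ satisfies $V^\gamma_{\hat\pi}\ge\sup_{\pi\in\Pi}V^\gamma_\pi-\varepsilon$, then*

$$
\sup_{\pi\in\Pi}\mathbb P[\pi\models\varphi]-\mathbb P[\hat\pi\models\varphi]\le(1-\gamma)(O_{\hat\pi}+\varepsilon).
$$

*Proof.* Steps $(a)$ and $(c)$ hold for every policy. Replace $(b)$ by $V^\gamma_\pi\le V^\gamma_{\hat\pi}+\varepsilon$. $\qquad\blacksquare$

### 4.2 Interpretation

The right side of (2) bounds the normalized reward that the chosen policy collects on failing runs. Reward collected on a competitor's failing runs only raises the value that $\pi^*_\gamma$ must match, so it contributes no error term.

**The bad news.** The coefficient $1-\gamma$ cannot be lowered for any $\gamma$. In the running example, let $\Pi$ contain all policies and take $p=1-\gamma$. Both actions have value $1$, so we may take $\pi^*_\gamma$ to be the policy that plays $B$. It always fails, after exactly one accepting visit, whereas $A$ succeeds with probability $1-\gamma$. Both sides of (2) therefore equal $1-\gamma$.

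No failing run in this example has more than one accepting visit, so $\sup_\pi O_\pi=1$. Thus $1-\gamma$ is also the best coefficient in a bound of the form (1). Breaking ties differently does not help: for $p<1-\gamma$, action $B$ is strictly better in value, and the gap $p$ can be arbitrarily close to $1-\gamma$.

**The good news.** Bound (2) can be informative when (1) is vacuous. Take $p>1-\gamma$ in the running example, and add an action *quit* that leads from the goal to the sink. Consider the policy that plays $A$ and then quits with probability $\delta>0$ at each step in the goal. It fails almost surely and has $O_\pi=p/\delta$. Over all stochastic policies, the right side of (1) is therefore infinite. The value-maximizing policy plays $A$ and never quits. It has $O_{\pi^*_\gamma}=0$, so (2) certifies that it is exactly optimal.

## 5. Related Work

**On the objective.** Bozkurt et al. (2020) use state-dependent discounting with two coupled discount factors. Hahn et al. (2020) discount only at accepting transitions, which is the transition-based form of eventual discounting for finite MDPs. Voloshin et al. (2023) prove the non-asymptotic bound (1) for general spaces and policy classes.

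**Finite MDPs.** The closest earlier argument is that of Hahn et al. (2019, Lemmas 1–2 and Theorem 3 in the arXiv version). They add a target state that is entered with probability $1-\zeta$ at each accepting transition. For a positional policy, they use bottom strongly connected components and the inequality $1-\zeta^k\le k(1-\zeta)$ to place the probability of reaching the target between $a$ and $a+(1-\zeta)f$. Here $a$ is the acceptance probability, and $f$ is the expected number of accepting transitions before a bottom component is reached. Hahn et al. (2020, Theorems 2–3) then pass from reachability to total reward, and from total reward to discounted reward.

Our chain $(a)$–$(c)$ has the same shape as their comparison of policies, and our bound $R(\tau)\le|O(\tau)|$ is their scalar inequality divided by $1-\zeta$. We do not need the added state, the component decomposition or the two translations. Their estimate also differs from (1): it requires a finite chain, and $f$ includes visits on satisfying runs, so $f$ can be positive when $O_\pi=0$. Shao and Kwiatkowska (2023) likewise bound the reward of failing runs through their accepting visits, using bottom components of finite chains.

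**Later uses of the bound.** Shah et al. (2025) rely on (1) for LTL-constrained policy optimization. Jackermeier and Abate (2025, Theorem 1) extend it to a distribution over formulas, with the same coefficient $2\log(1/\gamma)$. The proof of Theorem 4.1 covers that extension, with coefficient $1-\gamma$, once $\mathbb E_\pi$ also averages over the formula.

## 6. Discussion

The proof uses only the fact that each policy induces a distribution on the number of accepting visits. It therefore applies unchanged to history-dependent policies and to partially observed or non-Markovian environments. Like (1), it gives no information when $O_{\pi^*_\gamma}=\infty$. Obtaining a rate as $\gamma\to1$ from (2) still requires control of this quantity, but only for the policies that the objective selects.
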